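# Joint Rate and $H_\infty$ Design of Luenberger and Interconnected Observers: What One LMI Guarantees, and Why Doing Much Better Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer for a linear plant with $n$ states is often required to have both a given rate of convergence and a given $H_\infty$ gain from measurement noise to estimation error. Each requirement is a linear matrix inequality (LMI), and the usual way to impose both is to use a common Lyapunov matrix. We determine the cost of this restriction and show that no efficient method can reduce it much. If some Luenberger observer has rate $\sigma$ and gain $\gamma$, then one LMI yields an observer with gain $2\gamma$ and rate $\sigma/(4n)$. A loss of order $n$ does occur. For every $\varepsilon>0$, it is NP-hard to guarantee gain $2\gamma$ and rate $\sigma/n^{1-\varepsilon}$, even for stable observable plants, when the number of outputs may grow with $n$. The bounds still match up to a factor $O(n^\varepsilon)$ when the tolerance $2$ is replaced by $2^k$, $k\le n^{1-\varepsilon}$, and they transfer to state feedback. For the interconnected observers of Li and Sanfelice, the largest speed-up that $N\ge2$ agents can offer over Luenberger observers with twice their gain is of order $Nn$. For each fixed $N$, their least gain at a given rate on the all-to-all graph is NP-hard to approximate within $2^{n^{1-\varepsilon}}$. Minimizing the number of agents or links is also NP-hard.

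## 1 Introduction

Let the state of the plant
$$\dot x=Ax,\qquad y=Cx+m,\qquad x\in\mathbb R^n,\ y\in\mathbb R^p, \tag{1}$$
with measurement noise $m$, be estimated by the Luenberger observer
$$\dot{\hat x}=A\hat x+K(y-C\hat x). \tag{2}$$
The observer *meets* $(\sigma,\gamma)$, where $\sigma,\gamma>0$, if the eigenvalues of $A-KC$ have real part at most $-\sigma$ and $\|(sI-A+KC)^{-1}K\|_\infty\le\gamma$. The conflict between fast convergence and low sensitivity to noise was already noted in [2].

Each requirement has its own Lyapunov matrix, and the joint problem is bilinear. The standard convex design [3, 4] forces the two matrices to coincide. It seeks $P=P^\top>0$ and $Y$ with
$$\begin{aligned}A^\top P+PA-YC-C^\top Y^\top+2\sigma P&<0,\\ A^\top P+PA-YC-C^\top Y^\top+\gamma^{-1}(YY^\top+I)&<0,\end{aligned}\tag{3}$$
and sets $K=P^{-1}Y$. A Schur complement turns (3) into an LMI.

Li and Sanfelice [1] relax the conflict by coupling $N$ observers over a graph. They pose the choice of the gains, the graph and $N$ as optimization problems. They also observe that their convex version, of type (3), may discard the best designs. This leaves three questions. How much does the convex design lose? Can another efficient method lose less? How much can $N$ coupled observers gain over one?

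### 1.1 Related work

Dilated and extended LMIs [5, 6], also used in [1, Appendix F], reduce the conservatism of a common Lyapunov matrix. We know of no worst-case guarantee for these methods, and of no earlier limit on what they can achieve.

NP-hardness is known for general bilinear matrix inequalities [7], for stabilization with bounds on the entries of the gain [8], and for pole placement by static output feedback [9]. Unconstrained static output feedback stabilization was recently shown to be NP-hard [10–13]. In those control problems the gain is restricted by bounds or by partial information. In (2) it is free, and each specification alone is convex. Hardness of exact feasibility for (2) may well be deducible from those works. Our main result is a polynomially large approximation gap, which matches the guarantee of the LMI.

Several ingredients are classical: the growth bound for rational functions in Lemma 2 [14], the link between unknown-input observers and stable zeros [15], and chains of all-pass sections as approximate delays. Placing the parts of a reduction in separate frequency bands is also done in [12]. The idea that extra observer states can reduce noise at a fixed rate comes from [1].

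### 1.2 Contributions

Let $k\ge1$ be an integer, so that $2^k$ is the tolerated increase in gain.

1. If $N$ agents on any graph meet $(\sigma,\gamma)$ and $k\le Nn$, then (3) is feasible at $(k\sigma/(4Nn),\,2^k\gamma)$ (Theorem 3). For $N=1$, a design with half that rate is computable in polynomial time (Proposition 4).
2. For $k\le n^{1-\varepsilon}$, it is NP-hard to distinguish plants on which (2) can meet $(\sigma,\gamma)$ from plants on which it cannot meet $(k\sigma/n^{1-\varepsilon},\,2^k\gamma)$ (Theorem 8). Unless P = NP, the LMI design is therefore the best polynomial-time design in the worst case, up to a factor $O(n^{\varepsilon})$ in rate.
3. For every fixed $N$, the optimal gain on the all-to-all graph is NP-hard to approximate within $2^{n^{1-\varepsilon}}$ (Theorem 9).
4. The factors $n/k$ and $Nn/k$ in item 1 are sharp up to absolute constants, with no complexity assumption (Theorem 10).

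### 1.3 Organization of the Paper

Section 2 explains the mechanism on a scalar plant. Section 3 contains the results. Section 4 treats the number of agents, the graph and state feedback, and states the limits of the results. The longer proofs are in the appendices.

## 2 Motivational Example

Consider the weakly measured plant $\dot x=-x$, $y=x/\Lambda+m$, with $\Lambda>0$. The observer (2) with rate $\sigma>1$ has gain $\Lambda(\sigma-1)/\sigma$.

Now suppose that $r$ spare states are available, so that $K$ can be replaced by a filter $\kappa(s)$ of order $r$. Define
$$\phi(s)=\frac{\sigma-1}{s+\sigma}\left(\frac{\sigma-1}{\sigma+1}\cdot\frac{\sigma-s}{\sigma+s}\right)^{r}=\frac{\varphi_1(s)}{(s+\sigma)^{r+1}}. \tag{4}$$
Since $\phi(-1)=1$, we have $(s+\sigma)^{r+1}=(s+1)\varphi_2(s)+\varphi_1(s)$, where $\varphi_2$ is monic of degree $r$. Take $\kappa=\Lambda\varphi_1/\varphi_2$. The error system then has characteristic polynomial $(s+\sigma)^{r+1}$ and transfer function $\Lambda\phi$, and
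$$\|\phi\|_\infty\le\left(\frac{\sigma-1}{\sigma+1}\right)^{r}\le\exp(-2r/\sigma). \tag{5}$$
At a fixed gain below $\Lambda$, the attainable rate thus grows in proportion to $r$.

An interconnected observer finds spare states in its other agents. A single observer may find them inside a larger plant, in measured directions whose estimation error hardly matters.

The conditions (3) cannot exploit such states. Let (1) be any plant with a unit vector $v$ such that $Av=-v$ and $|Cv|=1/\Lambda$, and suppose that (3) holds with $\sigma>1$. Put $\beta=|Y^\top v|$. The first inequality gives $(\sigma-1)v^\top Pv<v^\top YCv\le\beta/\Lambda$. The second then gives
$$2\beta\le\beta^2+1<2\gamma\,(v^\top Pv+v^\top YCv)<\frac{2\gamma\beta\sigma}{\Lambda(\sigma-1)}.$$
Hence
$$\gamma>\Lambda(\sigma-1)/\sigma, \tag{6}$$
as if there were no spare states.

We will build plants on which one observer has either $n^{1-\varepsilon}$ spare states or none, depending on the answer to an NP-complete question.

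## 3 Design of Luenberger and Interconnected Observers

### 3.1 Notation and basic definitions

We write $j=\sqrt{-1}$ and $|\cdot|$ for the Euclidean norm and its induced norm. The vector of $N$ ones is $1_N$. The *rate* of a Hurwitz matrix is the distance from its spectrum to the imaginary axis.

In complexity statements the data are rational and written in binary. The symbol $2^{\rm poly}$ denotes $2^{\pi(\ell)}$, where $\pi$ is a fixed polynomial and $\ell$ is the length of the data.

If the spectrum of $F\in\mathbb C^{q\times q}$ is at distance at least $g$ from $s$, then the Schur form and a finite Neumann series give
$$|(sI-F)^{-1}|\le g^{-1}(1+2|F|/g)^{q-1}. \tag{7}$$

### 3.2 Observer structure and basic properties

Let $\mathcal I(i)\ni i$ be the set of agents that send information to agent $i$. With $y_i=Cx+m_i$, the interconnected observer of [1] is
$$\dot{\hat x}_i=A\hat x_i+\sum_{l\in\mathcal I(i)}K_{il}(y_l-C\hat x_l),\qquad \bar x_i=\frac1{{\rm card}\,\mathcal I(i)}\sum_{l\in\mathcal I(i)}\hat x_l. \tag{8}$$
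Stack the errors $\hat x_i-x$ in $e$ and the errors $\bar x_i-x$ in $\bar e$. Then
$$\dot e=(I_N\otimes A)e+\mathcal K\nu,\qquad \nu=m-(I_N\otimes C)e,\qquad \bar e=(W\otimes I_n)e. \tag{9}$$
Here $\mathcal K=(K_{il})$ has zero blocks outside the graph, and the averaging matrix $W$ satisfies $W1_N=1_N$.

The observer (8) *meets* $(\sigma,\gamma)$ if $\mathcal A=I_N\otimes A-\mathcal K(I_N\otimes C)$ has rate at least $\sigma$ and the $H_\infty$ gain from $m$ to $\bar e$ is at most $\gamma$. This is the global gain of [1]. The case $N=1$ is (2).

Following [2], a *linear observer of order $q$ for $Lx$* is a system $\dot z=Fz+Gy$, $z\in\mathbb R^q$, with output $Hz$, such that $F$ is Hurwitz and
$$\Pi A=F\Pi+GC,\qquad H\Pi=L \tag{10}$$
for some $\Pi$. Its noise transfer function is $T(s)=H(sI-F)^{-1}G$. From $(sI-F)\Pi=\Pi(sI-A)+GC$ we obtain
$$\big(L-T(s)C\big)(sI-A)^{-1}=H(sI-F)^{-1}\Pi. \tag{11}$$

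**Proposition 1.** *If (8) meets $(\sigma,\gamma)$, then there is a linear observer of order $Nn$ for $x$ with rate at least $\sigma$ and $\|T\|_\infty\le\gamma$.*

*Proof.* Take $F=\mathcal A$, $G=\mathcal K(1_N\otimes I_p)$, $H=N^{-1}(1_N^\top W\otimes I_n)$ and $\Pi=1_N\otimes I_n$. Then (10) holds with $L=I$. The function $T$ is the transfer function of (9), multiplied on both sides by matrices of norm one. ∎

**Lemma 2.** *Let $f$ be a proper transfer matrix with a realization whose state matrix is Hurwitz and has eigenvalues $\lambda_1,\dots,\lambda_q$. If ${\rm Re}\,s\le0$ and $s$ is not one of them, then*
$$|f(s)|\le\|f\|_\infty\prod_{i=1}^q\frac{|s+\bar\lambda_i|}{|s-\lambda_i|}. \tag{12}$$
*If ${\rm Re}\,s=-x$ and ${\rm Re}\,\lambda_i\le-\sigma<-x$, the $i$th factor is at most $(\sigma+x)/(\sigma-x)$.*

*Proof.* The function $f(s)\prod_i(s-\lambda_i)/(s+\bar\lambda_i)$ is analytic and bounded in the closed left half-plane. It has the same norm as $f$ on the imaginary axis, so the maximum principle gives (12). For $a=-{\rm Re}\,\lambda_i$ and $b={\rm Im}(s-\lambda_i)$, the square of the $i$th factor is $((a+x)^2+b^2)/((a-x)^2+b^2)$. This is largest at $b=0$ and $a=\sigma$. ∎

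### 3.3 Design via one LMI

Consider the LMI
$$Z=Z^\top>0,\qquad A^\top Z+ZA+2\sigma Z-C^\top C+\gamma^{-2}I<0. \tag{13}$$
If $Z$ solves (13), then $P=\gamma Z$ and $Y=\gamma C^\top$ solve (3). Hence $K=Z^{-1}C^\top$ meets $(\sigma,\gamma)$.

**Theorem 3.** *Suppose that $N\ge1$ agents on some graph meet $(\sigma,\gamma)$. If $0<\theta<1$ and*
$$\gamma'>\gamma\left(\frac{1+\theta}{1-\theta}\right)^{Nn},$$
*then (13), and hence (3), is feasible at $(\theta\sigma,\gamma')$. In particular, for $1\le k\le Nn$ it is feasible at $\big(k\sigma/(4Nn),\ 0.9\cdot2^k\gamma\big)$.*

*Proof.* Take the observer of Proposition 1 and put $x=\theta\sigma$. By Lemma 2, $|T|$ has supremum less than $\gamma'$ on the line ${\rm Re}\,s=-x$. The matrix $F+xI$ is Hurwitz, so the strict bounded real lemma [16] gives $X>0$ with
$$F^\top X+XF+2xX+XGG^\top X+\gamma'^{-2}H^\top H<0.$$
The matrix $\Pi$ is injective, because $H\Pi=I$. Multiply by $\Pi^\top$ on the left and $\Pi$ on the right, and use (10). With $Z=\Pi^\top X\Pi>0$ and $V=G^\top X\Pi$, this gives
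$$A^\top Z+ZA+2xZ-C^\top C+(V-C)^\top(V-C)+\gamma'^{-2}I<0.$$
Dropping the square proves (13). For $\theta=k/(4Nn)\le1/4$ we have
$$Nn\ln\frac{1+\theta}{1-\theta}\le\frac{2Nn\theta}{1-\theta^2}\le\frac{8k}{15}<\ln(0.9\cdot2^k).\qquad ∎$$

The guarantee also holds in the bit model of computation.

**Proposition 4.** *There is a polynomial-time algorithm that takes $A,C,\sigma,\gamma$ and an integer $1\le k\le n$, and has the following property. If some observer (2) meets $(\sigma,\gamma)$, it returns a rational $K$ that meets $(k\sigma/(8n),\,2^k\gamma)$.*

*Proof.* See Appendix C. ∎

### 3.4 A family of plants with hidden spare states

An instance $\mathcal S$ of Set Splitting is a list of triples from $\{1,\dots,d\}$, where an entry may be repeated within a triple. It is *splittable* if signs can be given to $1,\dots,d$ so that every triple contains both signs. Deciding this is NP-complete [17, Problem SP4].

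For $\xi=(\xi_0,\dots,\xi_d)\in\mathbb C^{d+1}$, form the pairs of linear forms
$$(3\xi_0,\ 2\xi_i),\qquad \big(3(\xi_i\pm j\xi_0),\ 4\xi_0\big),\qquad (2\xi_0,\ \xi_{i_1}+\xi_{i_2}+\xi_{i_3}), \tag{14}$$
for all $1\le i\le d$, both signs, and all triples $(i_1,i_2,i_3)$. List every pair twice, and call the resulting list $(a_l,b_l)$, $l=1,\dots,h$. Write $|\xi|_\infty=\max_i|\xi_i|$.

**Lemma 5.**

a) *If $\mathcal S$ is splittable, there is $\xi\in\{\pm1\}^{d+1}$ with $a_l(\xi)\ne0$ and $|b_l(\xi)|\le\frac{19}{20}|a_l(\xi)|$ for all $l$.*

b) *Otherwise, for every nonzero $\xi\in\mathbb C^{d+1}$ there is $l$ with $|b_l(\xi)|\ge\frac{16}{15}|a_l(\xi)|$ and $|b_l(\xi)|\ge|\xi|_\infty$.*

*Proof.* For a), take $\xi_0=1$ and the signs of a splitting. The ratios $|b_l/a_l|$ are $2/3$, $4/(3\sqrt2)$ and $1/2$.

For b), suppose first that $|\xi|_\infty\ge\frac85|\xi_0|$. Then the first pair in (14), for a largest coordinate $\xi_i$, works. Otherwise scale $\xi$ so that $\xi_0=1$ and $|\xi|_\infty<\frac85$. If some $|\xi_i\pm j|\le\frac54$, the corresponding second pair works. In the remaining case,
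$$({\rm Re}\,\xi_i)^2>\tfrac{25}{16}-(|{\rm Im}\,\xi_i|-1)^2\ge\tfrac9{16}\qquad(1\le i\le d).$$
The signs of the real parts are constant on some triple. For that triple, $|b_l|>\frac94$ and $|a_l|=2$. ∎

Let $\mathcal U=\{(a_l(\xi),b_l(\xi))_{l\le h}:\xi\in\mathbb C^{d+1}\}\subset\mathbb C^{2h}$, and let $L_\circ$ be the orthogonal projector onto $\mathcal U^\perp$. Put
$$A_\circ=\begin{bmatrix}-1&-2\\0&-1\end{bmatrix},\qquad C_\circ=\begin{bmatrix}1&1\end{bmatrix}.$$
This pair is observable, and
$$C_\circ(sI-A_\circ)^{-1}\begin{bmatrix}a\\b\end{bmatrix}=\frac{a(s+1)+b(s-1)}{(s+1)^2}. \tag{15}$$
The zero of (15) is $z=(b-a)/(b+a)$, with real part $(|b|^2-|a|^2)/|a+b|^2$. Lemma 5 therefore says whether some vector of $\mathcal U$ makes all $h$ zeros stable.

The plant has the following parameters: positive integers $M,\bar N,c$, and rationals $\Lambda>0$ and $\sigma\in[2,\bar Nn]$. Set
$$n=4Mh+1,\qquad \rho=2\bar Nn+1,\qquad \Omega=2^{14}cn,\qquad R=22\rho^2c\,\Omega. \tag{16}$$
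It is built in three steps.

1. Form a complex system with $M$ groups of $h$ blocks. Block $l$ of group $i$ has state matrix $R(A_\circ+j\omega_{il}I)$, where $\omega_{il}=((i-1)h+l)\Omega$. Each block has its own output, with matrix $C_\circ$. Each group is weighted by $L_\circ$.
2. Separate real and imaginary parts. This gives real matrices $A_f,C_f,L_f$ on a state space of dimension $n-1$, which we call the *fast part*.
3. Append the scalar plant of Section 2, and absorb the weight into the coordinates:

$$\begin{gathered}A_0=(-1)\oplus A_f,\qquad C_0=\Lambda^{-1}\oplus C_f,\qquad L=1\oplus L_f,\\ S=L+\tau(I-L),\qquad A=SA_0S^{-1},\qquad C=C_0S^{-1}.\end{gathered}\tag{17}$$

The matrix $L$ is an orthogonal projector. The number $\tau=2^{-\rm poly}$ is fixed in Appendix B.

The plant (17) is rational and observable, and $A$ is Hurwitz with rate $1$. It is computable in time polynomial in $M$, $\bar N$ and the length of the other data. Let $\gamma_0=5\cdot10^4$.

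**Proposition 6.** *Let $1\le N\le\bar N$. For the plant (17), $N$ agents on the all-to-all graph can meet*
$$\left(\sigma,\ \ \Lambda\Big(\frac{\sigma-1}{\sigma+1}\Big)^{r}+\gamma_0-1\right)$$
*in each of the following cases:*

a) *$\mathcal S$ is splittable and $r=(N-1)n+2M$;*

b) *$\mathcal S$ is arbitrary, $N\ge2$ and $r=(N-1)n$.*

**Proposition 7.** *Let $\mathcal S$ be unsplittable, $1\le N\le\bar N$ and $\sigma'>1$. If $N$ agents on some graph meet $(\sigma',c)$ for the plant (17), then*
$$\Lambda\le3c\left(\frac{\sigma'+1}{\sigma'-1}\right)^{(N-1)n+1}.$$

The proofs are in Appendices B and A, respectively.

### 3.5 Hardness of design under a rate constraint

We will use the inequality
$$\exp(14k)>9\cdot2^k\gamma_0\qquad(k\ge1). \tag{18}$$

**Theorem 8.** *Fix $\varepsilon\in(0,1)$ and a polynomial-time computable integer function $k=k(n)$ with $1\le k\le n^{1-\varepsilon}$. Given an observable plant with Hurwitz $A$, and given $\sigma,\gamma$, it is NP-hard to distinguish between the following cases:*

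a) *some Luenberger observer meets $(\sigma,\gamma)$;*

b) *no Luenberger observer meets $\big(k\sigma/n^{1-\varepsilon},\ 2^k\gamma\big)$.*

*This remains true on plants for which two interconnected observers can meet $(\sigma,\gamma)$ in both cases.*

*Proof.* Given $\mathcal S$, take $M=(35h)^{\lceil1/\varepsilon\rceil}$. Since $n\le5Mh$, we have $7n^{1-\varepsilon}\le35hM^{1-\varepsilon}\le M$. Build (17) with
$$\bar N=2,\qquad \sigma=\frac{2M}{7k},\qquad \Lambda=\Big(\frac{\sigma+1}{\sigma-1}\Big)^{2M},\qquad c=2^k\gamma_0,$$
and put $\gamma=\gamma_0$. Then $2\le k\sigma/n^{1-\varepsilon}\le\sigma\le n$ and $\Lambda\ge\exp(4M/\sigma)=\exp(14k)$. The construction takes polynomial time.

If $\mathcal S$ is splittable, Proposition 6a with $N=1$ gives case a).

If $\mathcal S$ is unsplittable, suppose that a Luenberger observer meets $(2,c)$. Proposition 7 with $N=1$ gives $\Lambda\le9c$, contrary to (18). So case b) holds.

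The last assertion follows from Proposition 6b with $N=2$, because $n\ge2M$. ∎

The rate and gain of a rational $K$ can be tested in polynomial time by the Routh–Hurwitz and Sturm methods. So a polynomial-time algorithm with the guarantee $(k\sigma/n^{1-\varepsilon},2^k\gamma)$ would decide Set Splitting. Proposition 4 attains $(k\sigma/(8n),2^k\gamma)$. Unless P = NP, the exponent of $n$ in that guarantee is optimal. This covers every polynomial-time design, including those based on dilated or iterated LMIs.

More agents do not make the optimal gain tractable.

**Theorem 9.** *Fix $N\ge1$ and $\varepsilon\in(0,1)$. Given an observable plant with Hurwitz $A$, and given $\sigma,\gamma$, it is NP-hard to distinguish between the following cases:*

a) *$N$ agents on the all-to-all graph can meet $(\sigma,\gamma)$;*

b) *no interconnected observer with at most $N$ agents, on any graph, meets $\big(\sigma,\ 2^{n^{1-\varepsilon}}\gamma\big)$.*

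*Proof.* Take $M$ as in the preceding proof, so that $M\ge n^{1-\varepsilon}$ and $M\ge35$. Build (17) with
$$\bar N=N,\qquad \sigma=3,\qquad \Lambda=2^{(N-1)n+2M},\qquad c=2^M\gamma_0,$$
and put $\gamma=\gamma_0$. If $\mathcal S$ is splittable, Proposition 6a gives case a). If it is not, and at most $N$ agents meet $(3,c)$, then Proposition 7 gives $2^{2M-1}\le3\cdot2^M\gamma_0$. This is false for $M\ge35$. ∎

### 3.6 Sharpness of the guarantee

**Theorem 10.** *Let $M$ and $k$ be positive integers.*

a) *If $n=24M+1$ and $k\le M/7$, there is an $n$-state plant on which a Luenberger observer meets $\big((n-1)/(84k),\ \gamma_0\big)$, while (3) is infeasible at $(2,\,2^k\gamma_0)$.*

b) *If $n=32M+1$, $N\ge2$ and $k\le(N-1)n/14$, there is an $n$-state plant on which $N$ agents meet $\big((N-1)n/(7k),\ \gamma_0\big)$, while no Luenberger observer meets $(2,\,2^k\gamma_0)$.*

*Proof.* In both parts take $d=1$ and $c=2^k\gamma_0$.

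For a), use no triples, so that $\mathcal S$ is splittable and $h=6$. Choose $\bar N,\sigma,\Lambda$ as in the proof of Theorem 8, and apply Proposition 6a with $N=1$. The first coordinate vector $v$ satisfies $Av=-v$ and $|Cv|=1/\Lambda$. By (6) and (18), feasibility of (3) at rate $2$ requires a gain above $\Lambda/2>c$.

For b), use the single triple $(1,1,1)$, so that $\mathcal S$ is unsplittable and $h=8$. Take $\bar N=N$, $r=(N-1)n$, $\sigma=r/(7k)$ and $\Lambda=((\sigma+1)/(\sigma-1))^r\ge\exp(14k)$. Proposition 6b gives the first claim. Proposition 7 with one agent and (18) give the second. ∎

Theorems 3 and 10b quantify the benefit of interconnection. Allow the Luenberger observer $2^k$ times the gain of the network. Then $N$ agents are never more than $4Nn/k$ times faster than the best such observer, and they can be $(N-1)n/(14k)$ times faster.

## 4 Discussion

### 4.1 Optimizing the number of agents and the connectivity graph

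By Theorem 9, for every fixed $N$ it is NP-hard to decide whether $N$ agents suffice for a given specification. Hence the optimization of the number of agents proposed in [1, Section 4.1] is NP-hard.

The minimization of links in [1, Section 3.5] is NP-hard already for two agents. Without links, the agents are separate Luenberger observers, and the gain in (9) is the larger of their gains. On the plants of Theorem 8 the problem is always feasible, and it needs no link exactly when $\mathcal S$ is splittable.

The gap in Theorem 8 also holds on every fixed graph with an agent that has no incoming link, and so on every acyclic graph. That agent is a Luenberger observer whose rate and gain are at least as good as those of the network. Conversely, uncoupled copies of an observer meeting $(\sigma,\gamma)$ meet $(\sigma,\sqrt N\gamma)$, since $|W|\le\sqrt N$. It remains to apply Theorem 8 with $\varepsilon/2$ and $k+N$, for large $n$.

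### 4.2 State feedback

Consider $\dot x=A^\top x+C^\top u+w$ with $u=-K^\top x$. The transfer function from $w$ to $u$ is, up to sign, the transpose of that of (2). Theorem 8 therefore applies to $H_\infty$ state feedback with a half-plane pole constraint, as studied in [3].

The guarantee of Theorem 3 with $N=1$ also holds for every such problem, whatever the disturbance and performance channels. Indeed, Lemma 2 bounds the closed-loop transfer function on ${\rm Re}\,s=-\theta\sigma$. The bounded real lemma for the shifted closed loop then provides a common Lyapunov matrix.

### 4.3 Scope of the results

The hard plants have a number of outputs proportional to $n$. Their entries have polynomial bit length but may be exponentially large or small. We do not prove strong NP-hardness, or hardness for a bounded number of outputs.

As in the design problems of [1], the rate is a constraint on eigenvalues. The transients and the entries of $\mathcal K$ are not constrained, and they can be very large in Proposition 6.

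For two or more agents on the all-to-all graph, we prove hardness of approximating the gain at a fixed rate, but not the rate gap of Theorem 8. Whether a second agent allows a polynomial-time design that is within constant factors in both rate and gain remains open.

## 5 Conclusion

At a tolerance of $2$ in the noise gain, a common Lyapunov matrix costs a factor of order $n$ in the rate of a Luenberger observer in the worst case. Unless P = NP, no polynomial-time design reduces this factor to $n^{1-\varepsilon}$. Both facts come from the mechanism that makes interconnected observers effective: spare states can be exchanged for speed. The LMI cannot use these states, and finding them inside a plant is NP-hard.

## Appendix A. Proof of Proposition 7

Take the observer of Proposition 1, of order $q=Nn$. Replace $H$ by $LH$ and $\Pi$ by $\Pi S$. Since $LS=L$, this gives a linear observer for $Lx$ for the plant $(A_0,C_0)$. It has rate at least $\sigma'$ and $\|T\|_\infty\le c$. By (16),
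$$\Big(\frac{\rho+1}{\rho-1}\Big)^{q}<3. \tag{19}$$

Over $\mathbb C$, the fast part is unitarily equivalent to the direct sum of the complex system and its conjugate. It thus has $2M$ groups of $h$ blocks $R(A_\circ+j\omega I)$, whose frequencies $\omega$ are distinct nonzero multiples of $\Omega$. The conjugate groups use the conjugate linear forms, for which Lemma 5b also holds. Note that $|C_f|=\sqrt2$ and
$$|(sI-A_\circ)^{-1}|\le\frac3{|s+1|}\qquad({\rm Re}\,s\ge0). \tag{20}$$

We claim that $F$ has at least $n-1$ eigenvalues of modulus greater than $\rho$, counted with multiplicity. Steps 1 and 2 prove this by contradiction.

**Step 1: a missing fast eigenvalue gives a vector near $\ker L$.** Suppose the claim fails. By counting dimensions, there is a complex unit vector $u$ in the fast part such that $\Pi u$ lies in the spectral subspace of $F$ for the eigenvalues of modulus at most $\rho$. By (11),
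$$f(s):=H(sI-F)^{-1}\Pi u=\big(L-T(s)C_0\big)(sI-A_0)^{-1}u. \tag{21}$$
The right side and (20) show that $|f|\le3(1+\sqrt2c)/R$ in the closed right half-plane.

The function $f$ has a realization of order at most $q$ with all eigenvalues in $|s|\le\rho$. For $|s|\ge\rho^2$, each factor of (12) is at most $(\rho+1)/(\rho-1)$. So (19) gives $|f(s)|\le9(1+\sqrt2c)/R$ on all of $|s|\ge\rho^2$.

The function $sf(s)$ is analytic on this region and at infinity, where its value is $H\Pi u=Lu$. The maximum principle and (16) give
$$|sf(s)|\le\frac{22\rho^2c}{R}=\frac1\Omega\quad(|s|\ge\rho^2),\qquad |Lu|\le\frac1\Omega. \tag{22}$$

**Step 2: an unstable zero gives a contradiction.** Let $u'=u-Lu$, so that $\frac12\le|u'|\le1$ and $Lu'=0$. In each group, $u'$ has the form $(a_l(\xi),b_l(\xi))_l$ for some $\xi$. Choose the group with the largest $|\xi|_\infty$. Every pair in (14) has norm at most $8|\xi|_\infty$. Hence $\frac14\le2Mh\cdot64|\xi|_\infty^2$, and
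$$|\xi|_\infty\ge(128n)^{-1/2}.$$

Choose $l$ by Lemma 5b. Let $(a,b)$ be the component of $u'$ in that block, and let $\omega$ be the frequency of the block. The zero $z=(b-a)/(b+a)$ satisfies ${\rm Re}\,z>0$ and $|z|\le31$.

Let $w$ equal $(zI-A_\circ)^{-1}(a,b)^\top$ in this block and zero elsewhere. By (15), $C_0w=0$. The second component of $w$ in the block is $b/(z+1)$, so $|w|\ge|\xi|_\infty/32$.

Every vector of $\ker L$ has equal components in this block and in its twin, because each pair was listed twice. The distance from $w$ to $\ker L$ is therefore at least $|w|/\sqrt2$. Thus
$$|Lw|\ge\frac1{512\sqrt n}. \tag{23}$$

Put $s_*=R(z+j\omega)$. Then ${\rm Re}\,s_*>0$ and $|s_*|\ge R\ge\rho^2$. Write
$$R(s_*I-A_0)^{-1}u=w+w'.$$
Every other block has a frequency $\omega'$ with $|z+j(\omega-\omega')+1|\ge\Omega/2$. By (20), the other blocks of $u'$ contribute at most $6/\Omega$ to $w'$. By (20) and (22), the term $Lu$ contributes at most $3/\Omega$. So $|w'|\le9/\Omega$.

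Evaluate (21) at $s_*$ and use $C_0w=0$. This gives
$$|Lw|\le(1+\sqrt2c)|w'|+R|f(s_*)|\le\frac{23c}{\Omega}=\frac{23}{2^{14}n},$$
which contradicts (23). The claim follows.

**Step 3: the slow mode.** Apply (11) to the first coordinate vector $v$. Since $\sigma'>1$, the right side is analytic at $s=-1$. Hence $T(-1)C_0v=v$, and $|T(-1)|\ge\Lambda$.

Now use Lemma 2 at $s=-1$. Each eigenvalue of modulus greater than $\rho$ contributes a factor at most $(\rho+1)/(\rho-1)$, and by (19) their product is less than $3$. By the claim, at most $q-(n-1)=(N-1)n+1$ eigenvalues remain. Each contributes at most $(\sigma'+1)/(\sigma'-1)$. ∎

## Appendix B. Proof of Proposition 6

We design a gain for $(A_0,C_0)$. Multiplying it by $I_N\otimes S$ gives a gain for $(A,C)$ with the same eigenvalues, and with errors multiplied by $S$.

On the all-to-all graph, $\mathcal K$ is unconstrained and $W=1_N1_N^\top/N$. An orthogonal change of the agent index turns $W$ into ${\rm diag}(1,0,\dots,0)$ and preserves the form of (9). We may therefore inject any linear function of $\nu$ into any coordinate of $e=(e_1,\dots,e_N)$. We must bound the gain from $m$ to $Se_1$, where
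$$|Se_1|\le|Le_1|+\tau|e_1|. \tag{24}$$

**Step 1: freeing states in the fast part.** In case a), take $\xi$ from Lemma 5a. Write $a_l,b_l$ for the values of the forms at $\xi$, and let $u=(a_l,b_l)_l\in\mathcal U$.

Consider one complex group of $e_1$. We take $R=1$ here, since multiplying the injection by $R$ only rescales time. For the error $x_l\in\mathbb C^2$ in block $l$, use the coordinates
$$\eta_l=C_\circ x_l,\qquad \zeta_l=\frac{[\,b_l\ \ {-a_l}\,]\,x_l}{a_l+b_l}.$$
Then
$$x_l=J_l\eta_l+\begin{bmatrix}1\\-1\end{bmatrix}\zeta_l,\qquad J_l=\frac1{a_l+b_l}\begin{bmatrix}a_l\\b_l\end{bmatrix}.$$
The innovation of the group is $\nu=m-\eta$. Without injection,
$$\dot\zeta=D_1\zeta+D_2\eta,\qquad \dot\eta=2\zeta+D_3\eta,$$
where $D_1,D_2,D_3$ are diagonal. The entries of $D_1$ are $z_l+j\omega_{il}$, with $z_l=(b_l-a_l)/(b_l+a_l)$. The entries of $D_2$ are $-2b_l^2/(a_l+b_l)^2$. Lemma 5a gives
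$${\rm Re}\,z_l\le-\tfrac1{39},\qqu |D_2|\le722,\qquad |J_l|\le29.$$

Let $g=(a_l+b_l)_l\in\mathbb C^h$, and let $Q$ be the orthogonal projector onto $g^\perp$. Write $\eta=\vartheta g+\eta^\perp$ with $\eta^\perp=Q\eta$. Choose an integer $\mu\ge\max\{|D_3|,\,3\cdot10^4\}$. Inject $D_2\nu$ into $\zeta$ and $Q(D_3+\mu I)\nu$ into $\eta^\perp$. Then
$$\dot\zeta=D_1\zeta+D_2m,\qquad \dot\eta^\perp=-\mu\eta^\perp+2Q\zeta+Q(D_3+\mu I)m.$$
These equations do not involve $\vartheta$. The gain from $m$ to $\zeta$ is at most $39\cdot722<3\cdot10^4$. The gain from $m$ to $\eta^\perp$ is at most $4$.

The coordinate $\vartheta$ contributes $\vartheta u$ to the error of the group, and $L_\circ u=0$. So the gain to the weighted error of the group is at most
$$29\cdot4+\sqrt2\cdot3\cdot10^4<\gamma_0-3.$$
Moreover, $\vartheta$ has an innovation of its own, namely $g^*\nu/|g|^2=g^*m/|g|^2-\vartheta$.

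Do this in all $M$ groups, restore $R$, and return to real coordinates. Let $\chi$ collect all the variables $\zeta$ and $\eta^\perp$. It is driven only by $m$, and it has rate at least $R/39\ge\sigma$. The $L_f$-weighted fast error depends only on $\chi$. Its gain is at most $\gamma_0-3$, because the groups have separate noises.

Let $\psi\in\mathbb R^r$ collect the $2M$ real coordinates of the variables $\vartheta$, together with $e_2,\dots,e_N$.

In case b), inject nothing into the fast part of $e_1$ and call that part $\chi$. It has rate $R$ and gain zero. Put $\psi=(e_2,\dots,e_N)\in\mathbb R^r$.

In both cases,
$$\dot\psi=A_\psi\psi+E\chi+\text{injection}$$
for some $A_\psi$ and $E$. Also, some linear function of $\nu$ has the form $\nu_\psi=m_\psi-C_\psi\psi$, where $m_\psi$ is linear in $m$. The pair $(A_\psi,C_\psi)$ is observable, since it is the direct sum of $N-1$ copies of $(A_0,C_0)$ and, in case a), a fully measured system.

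**Step 2: using the free states as a filter.** Heymann's lemma [18], in dual form, states the following. If $(A_\psi,C_\psi)$ is observable and $w^\top C_\psi\ne0$, then $(A_\psi-K_1C_\psi,\,w^\top C_\psi)$ is observable for some $K_1$.

Fix such a $w$. Single-output pole placement gives $K_\psi$ such that $F_\psi=A_\psi-K_\psi C_\psi$ has the characteristic polynomial $\varphi_2$ of Section 2, and $(F_\psi,w^\top C_\psi)$ is observable. By observability, a suitable input vector produces any numerator of degree less than $r$. Hence there are a scalar $\kappa_0$ and a vector $b$ with
$$\kappa_0-w^\top C_\psi(sI-F_\psi)^{-1}b=\Lambda\varphi_1(s)/\varphi_2(s).$$

Let $e_0$ be the slow coordinate of $e_1$, and let $\nu_0=m_0-e_0/\Lambda$ be its innovation. For $\delta>0$, inject $\kappa_0\nu_0+\delta w^\top\nu_\psi$ into $e_0$ and $K_\psi\nu_\psi+\delta^{-1}b\nu_0$ into $\psi$. With $\tilde\psi=\delta\psi$,
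$$\begin{aligned}\dot e_0&=-e_0+\kappa_0\nu_0-w^\top C_\psi\tilde\psi+\delta\,w^\top m_\psi,\\ \dot{\tilde\psi}&=F_\psi\tilde\psi+b\nu_0+\delta\,(E\chi+K_\psi m_\psi).\end{aligned}$$
This is the loop of Section 2, with additional inputs proportional to $\delta$. Its characteristic polynomial is $(s+\sigma)^{r+1}$ for every $\delta$. The complete error system is block triangular, so it has rate $\sigma$. Furthermore,
$$e_0=\Lambda\phi(s)\,m_0+\delta\,\Delta(s)\,m,$$
where $\Delta$ is stable and independent of $\delta$. Choose $\delta$ with $\delta\|\Delta\|_\infty\le1$. By (5) and Step 1, the gain from $m$ to $Le_1$ is at most
$$\Lambda\Big(\frac{\sigma-1}{\sigma+1}\Big)^r+\gamma_0-2.$$

**Step 3: the choice of $\tau$.** Nothing so far depends on $\tau$. Given $\xi$, the matrices in Steps 1 and 2 can be computed by rational linear algebra in polynomial time.

This includes Heymann's lemma, by the construction in [18]. Start from $v_1=C_\psi^\top w$. Choose $v_{i+1}=A_\psi^\top v_i+C_\psi^\top u_i$ independent of its predecessors, where $u_i$ is zero or a coordinate vector. Then solve $K_1^\top v_i=-u_i$.

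All entries are therefore bounded by $2^{\rm poly}$, uniformly in $\xi\in\{\pm1\}^{d+1}$ and $N\le\bar N$. The error system has rate $\sigma\ge2$, so (7) gives $\|\Delta\|_\infty\le2^{\rm poly}$. We may thus take $\delta=2^{-\rm poly}$.

A second use of (7) bounds the gain from $m$ to $e_1$ by $2^{\pi(\ell)}$. Here $\pi$ is a fixed polynomial and $\ell$ is the length of $(\mathcal S,A_0,C_0,\sigma)$ plus $\bar N$. Define $\tau=2^{-\pi(\ell)}$. This number is computed without knowing whether $\mathcal S$ is splittable. The last term of (24) then adds at most $1$ to the gain. ∎

## Appendix C. Proof of Proposition 4

Put $\gamma'=2^k\gamma$ and $g=k\sigma/(16n^2)$. Consider the $n+1$ numbers
$$x=\frac{k\sigma}{8n}\Big(1+\frac in\Big),\qquad i=0,\dots,n.$$
Their spacing is $2g$. So for at least one of them, every eigenvalue of $A_x=A+xI$ is at distance at least $g$ from the imaginary axis. Fix such an $x$. By Theorem 3, there is $Z>0$ with
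$$A_x^\top Z+ZA_x\le C^\top C-1.2\,\gamma'^{-2}I. \tag{25}$$

Let $E_+$ and $E_-$ be the spectral projectors of $A_x$ for the right and left half-planes. Cauchy's formula and (7) give
$$|\exp(\mp A_xt)E_\pm|\le2^{\rm poly}\exp(-gt/2)\qquad(t\ge0).$$
Integrating (25) along $\exp(-A_xt)E_+$ shows that $Z_+=E_+^\top ZE_+$ has norm at most $2^{\rm poly}$. The same bound holds for
$$Z_-=\int_0^\infty E_-^\top\exp(A_x^\top t)\exp(A_xt)E_-\,dt.$$

Let $Z'=Z_++\mu Z_-\ge0$, and write $v_\pm=E_\pm v$. Then
$$2v^\top Z'A_xv\le|Cv_+|^2-1.2\,\gamma'^{-2}|v_+|^2-\mu|v_-|^2\le|Cv|^2-1.1\,\gamma'^{-2}|v|^2.$$
The last inequality holds for a suitable $\mu\le2^{\rm poly}$: substitute $v_+=v-v_-$ and absorb the cross terms by Young's inequality.

Hence, for some $\delta=2^{-\rm poly}$, every symmetric matrix within distance $\delta$ of $Z'+2\delta I$ solves (13) at $(x,\gamma')$. The feasible set thus contains a ball of radius $2^{-\rm poly}$ inside a ball of radius $2^{\rm poly}$ about the origin. It has a polynomial-time separation oracle, by symmetric Gaussian elimination.

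Under these conditions, the ellipsoid method finds a rational feasible point $\hat Z$ in polynomial time [19]. Run it, with this time bound, for each of the $n+1$ values of $x$, and return $K=\hat Z^{-1}C^\top$ from a successful run. ∎
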